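# The Convergence Ball of Newton-like Quadrature Methods in Banach and Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We improve the local convergence theorem of Regmi, Argyros, Deep and Rathour for Newton-like methods built from a quadrature rule with nonnegative weights. In Banach space, under $\omega$-continuity of the first derivative, we obtain a radius that is never smaller than theirs. The other results assume an affine invariant Lipschitz condition with constant $L$. In Hilbert space, every rule whose mean node is at most $1/2$ converges on Newton's optimal ball, of radius $2/(3L)$. This radius is exact when all nodes are endpoints, and is strictly exceeded otherwise. The midpoint method reaches at least $3/(4L)$. Over all Banach spaces, by contrast, the optimal radius of every rule with mean node $1/2$ is smaller than $2/(3L)$. The deficit lies between $W/(45L)$ and $W/(6L)$, where $W$ is the Wasserstein distance from the rule to Lebesgue measure.

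**Keywords:** quadrature formula; midpoint method; radius of convergence; Banach space; Hilbert space

**MSC:** 47J25; 49M15; 65J15; 65H10

## 1. Introduction

Many problems of applied analysis lead to an equation

$$F(x)=0, \tag{1}$$

where $F:D\subset B_1\to B_2$ is Fréchet differentiable, $B_1,B_2$ are Banach spaces, and $D$ is open and convex. A solution $x^*$ is usually computed by iteration, so one needs to know how far from $x^*$ the iteration may start.

For Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{2}$$

the answer is classical. If $F'(x^*)^{-1}F'$ has Lipschitz constant $L$, the optimal radius is $2/(3L)$, by Rheinboldt [2] and Traub and Woźniakowski [3]. Argyros [4] obtained $2/(2L_0+L)$ by using also a center-Lipschitz constant $L_0\le L$. Optimal radii under majorant conditions are given in [5,6].

We study the method

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad A_n=\sum_{j=1}^k b_jF'\big((1-a_j)x_n+a_jy_n\big),\qquad x_{n+1}=x_n-A_n^{-1}F(x_n), \tag{3}$$

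where $0\le a_1<\dots<a_k\le1$, $b_j>0$ and $\sum b_j=1$. The number $\bar a=\sum b_ja_j$ is the *mean node*. The trapezoidal case is due to Weerakoon and Fernando [7]. Frontini and Sormani [8] proved third order for smooth systems when $\bar a=1/2$, a condition met by every symmetric rule. The family is called fourth order in [1], but substituting $F(x)=x+x^2/2$ gives order three if $\bar a=1/2$ and order two otherwise.

Semilocal results for the midpoint rule appear in [9,10], and a local result for a related quadrature scheme in [11]. The closest work is Theorem 1 of Regmi, Argyros, Deep and Rathour [1], which gives a radius for the whole family (3) using only $F'$. It leaves three problems.

1. Its radius is a minimum that includes the radius of the Newton substep. It therefore cannot show that (3) has a larger ball than (2).
2. For $\bar a=1/2$ and $L_0=L$, its radius is at most $0.6278/L$, however accurate the rule is.
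3. It gives no upper bound for the optimal radius.

We address all three. Let $r_B/L$ and $r_H/L$ be the optimal radii under the Lipschitz condition, over Banach and over Hilbert spaces respectively. For every rule with $\bar a=1/2$ we prove

$$\frac23-\frac W6\le r_B\le\frac23-\frac W{45}<\frac23\le\frac23+\frac19\sum_jb_ja_j^2(1-a_j)\le r_H .$$

Two tools are borrowed. One is the transport distance on the line [12]. The other is the interpolation inequality for functions with Lipschitz gradient [13, Section 3.4]. Interpolation conditions were applied to univariate Newton-type methods in [14].

Section 2 treats Banach spaces and Section 3 treats Hilbert spaces. Sections 4 and 5 contain examples and concluding remarks.

## 2. Convergence I: Banach Space

Let $\mathcal S(x^*,\mu)$ denote the open ball with center $x^*$ and radius $\mu$. Let $F(x^*)=0$ and $\Gamma=F'(x^*)^{-1}\in\mathcal L(B_2,B_1)$. Let $w_0,w:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing.

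Suppose, for some $\mu>0$:

$(E_1)$ $\|\Gamma(F'(u)-F'(x^*))\|\le w_0(\|u-x^*\|)$ for $u\in\mathcal S(x^*,\mu)$.

$(E_2)$ $\|\Gamma(F'(u)-F'(u'))\|\le w(\|u-u'\|)$ for $u,u'\in\mathcal S(x^*,\mu)$.

$(E_3)$ $\mathcal S(x^*,\mu)\subset D$.

A *plan* is a family of measurable functions $\pi_j:[0,1]\to[0,1]$ with $\sum_j\pi_j=1$ and $\int_0^1\pi_j=b_j$. Put $\Omega(d,s,s')=\min\{w(d),\,w_0(s)+w_0(s')\}$. When $w_0(t)<1$, define

$$h_1(t)=\frac{\int_0^1\Omega(\theta t,t,(1-\theta)t)\,d\theta}{1-w_0(t)},\qquad \ell_j(t)=(1-a_j+a_jh_1(t))t,\qquad Q(t)=\sum_jb_jw_0(\ell_j(t)),$$

$$P(t)=\inf_\pi\sum_j\int_0^1\Omega\big((|\theta-a_j|+a_jh_1(t))t,\ \ell_j(t),\ (1-\theta)t\big)\,\pi_j(\theta)\,d\theta .$$

These functions are nondecreasing. Set $h_2=P/(1-Q)$ and

$$R=\sup\{t\ge0:\ w_0(t)<1,\ h_1(t)<1,\ P(t)+Q(t)<1\},$$

with $R=0$ if the set is empty.

**Theorem 1.** *Suppose that $(E_1)$–$(E_3)$ hold and $\|x_0-x^*\|<\min\{\mu,R\}$. Then (3) is well defined and converges to $x^*$. With $\delta_n=\|x_n-x^*\|$,*

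$$\|y_n-x^*\|\le h_1(\delta_n)\delta_n,\qquad \delta_{n+1}\le h_2(\delta_n)\delta_n .$$

**Proof.** Assume $\delta_n\le\delta_0$, and put $u_\theta=x^*+(1-\theta)(x_n-x^*)$. Then $F(x_n)=\int_0^1F'(u_\theta)(x_n-x^*)\,d\theta$, the integral being understood weakly if $F'$ is not continuous. By $(E_1)$ and $(E_2)$,

$$\|\Gamma(F'(u)-F'(u'))\|\le\Omega(\|u-u'\|,\|u-x^*\|,\|u'-x^*\|). \tag{4}$$

The Banach lemma gives $\|F'(x_n)^{-1}F'(x^*)\|\le1/(1-w_0(\delta_n))$. The first estimate follows from (4) and

$$y_n-x^*=F'(x_n)^{-1}\int_0^1(F'(x_n)-F'(u_\theta))(x_n-x^*)\,d\theta .$$

The points $z_j=(1-a_j)x_n+a_jy_n$ thus satisfy $\|z_j-x^*\|\le\ell_j(\delta_n)\le\delta_n$. Hence $A_n$ is invertible, and $\|A_n^{-1}F'(x^*)\|\le1/(1-Q(\delta_n))$. For every plan,

$$A_n(x_{n+1}-x^*)=\sum_j\int_0^1(F'(z_j)-F'(u_\theta))(x_n-x^*)\,\pi_j(\theta)\,d\theta .$$

Moreover, $z_j-u_\theta=(\theta-a_j)(x_n-x^*)+a_j(y_n-x^*)$. Applying (4) and taking the infimum over plans gives the second estimate. Since $h_2(\delta_n)\le h_2(\delta_0)<1$, induction completes the proof. $\square$

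**Remark 1.** The radius of [1] results from replacing $\Omega$ by $w$ and using only the plan $\pi_j\equiv b_j$. It is therefore at most $R$. The proof also works without $(E_2)$, on putting $w\equiv\infty$.

We next examine sharpness when $w_0(t)=w(t)=Lt$ and $\mu=1/L$. For a given rule, let $r_B$ be the supremum of all $t$ such that, for every operator satisfying these conditions, (3) converges to $x^*$ whenever $L\|x_0-x^*\|<t$. Define $r_H$ in the same way, with $B_1$ restricted to Hilbert spaces. By scaling, neither number depends on $L$.

Put

$$G(\theta)=\sum_{a_j\le\theta}b_j,\qquad W=\int_0^1|G(\theta)-\theta|\,d\theta .$$

This is the Wasserstein distance between $\sum b_j\delta_{a_j}$ and Lebesgue measure on $[0,1]$; see [12]. Note that $\int_0^1(G(\theta)-\theta)\,d\theta=\frac12-\bar a$. For $\bar a\ge1/2$, let $t_B\in(0,2/3]$ be the root in $(0,1)$ of

$$(W+1-\bar a)t+\frac{\bar at^2}{1-t}=1. \tag{5}$$

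**Theorem 2.**

*(a) If $\bar a\ge1/2$, then $r_B\ge t_B$.*

*(b) If $G(\theta)\le\theta$ on $[0,1]$, as for the composite right-endpoint rules, then $r_B=t_B$.*

*(c) If $\bar a=1/2$, then $0<W\le1/4$ and*

$$\frac23-\frac W6\le r_B\le\frac23-\frac W{45}.$$

**Proof.** Take $L=1$.

*Lower bounds.* Here $h_1(t)=t/(2(1-t))$. Let $\pi_j$ be the indicator functions of consecutive intervals of lengths $b_1,\dots,b_k$. Then $\sum_j\int|\theta-a_j|\pi_j\,d\theta$ is the area between the staircase $G$ and the diagonal, which is $W$. So $P+Q$ is at most the left side of (5), and Theorem 1 gives (a).

Let $\bar a=1/2$. Since $G$ is a step function, $W>0$. Also,

$$G(\theta)-\theta=\sum_jb_j\big(\mathbf 1_{\{\theta\ge a_j\}}-\theta+a_j-\tfrac12\big),$$

and each bracket has $L^1(0,1)$ norm $1/4$. Thus $W\le1/4$. Equation (5) now reads $2-3t=2Wt(1-t)$. Its right side is at most $W/2$, so $t_B\ge2/3-W/6$.

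*A family of operators.* Write the points of $\mathbb R^8$ as $x=\sum_{i=0}^3(u_i\mathbf e_i+v_i\mathbf f_i)$, with norm

$$\|x\|=\sum_i\max\{|u_i|,|v_i|\}.$$

Call $(u_i,v_i)$ block $i$, and define successors by $0'=1$, $1'=2$, $2'=3$, $3'=1$. Let $\chi_i$ be $C^1$, piecewise quadratic functions that vanish on $(-\infty,0]$ and satisfy $0\le\chi_i''\le2$. With $u_\pm=\max\{\pm u,0\}$, set

$$F(x)=x+\sum_{i=0}^3\Big[\tfrac12(u_i)_-^2(\mathbf e_i+\mathbf f_i)-\big(\tfrac12(u_i)_+^2+v_iu_{i'}\big)(\mathbf e_{i'}+\mathbf f_{i'})+\chi_i(u_i)\mathbf f_{i'}\Big].$$

Then $F(0)=0$, $F'(0)=I$, and $F'$ is continuous and piecewise affine.

On each piece, $\partial^2F/\partial u_i^2$ is either $\mathbf e_i+\mathbf f_i$ or $-\mathbf e_{i'}+(\chi_i''-1)\mathbf f_{i'}$. The only other nonzero second derivatives are $\partial^2F/\partial v_i\partial u_{i'}=-(\mathbf e_{i'}+\mathbf f_{i'})$. All these vectors have norm one, and the four pairs $\{i,i'\}$ are distinct. Hence $\|F''\|\le1$, and $F'$ is $1$-Lipschitz on $\mathbb R^8$.

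Consider one step from $x=s\mathbf e_i+v\mathbf f_i$, where $0<s\le v<1$ and $\rho:=s^2/(2(1-v))<1$. Let $E$ be the span of blocks $i$ and $i'$. At points of $E$ with $u_i\ge0\ge u_{i'}$, both $F$ and its derivative along $E$ take values in $E$. There, block $i$ of $F$ is the identity, and block $i'$ has components

$$F^u=u_{i'}-\tfrac12u_i^2-v_iu_{i'}+\tfrac12(u_{i'})_-^2,\qquad F^v=F^u+v_{i'}-u_{i'}+\chi_i(u_i).$$

Consequently the Newton point lies in block $i'$, with coordinates $-\rho$ and $-\rho+s\chi_i'(s)-\chi_i(s)$. Its norm is $\rho$, because $0\le s\chi_i'(s)-\chi_i(s)\le s^2\le2\rho$.

All derivatives in (3) are therefore evaluated in the open unit ball, so the step is defined. At the $j$th node, $(u_i,v_i)=(1-a_j)(s,v)$ and $u_{i'}=-a_j\rho$. Solving the second linear system gives the next iterate $s^+\mathbf e_{i'}+v^+\mathbf f_{i'}$, where

$$s^+=\frac{(\bar a-\frac12)s^2+\bar a\rho v}{1-(1-\bar a)v-\bar a\rho}, \tag{6}$$

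$$v^+-s^+=s\sum_jb_j\chi_i'((1-a_j)s)-\chi_i(s)=s^2\int_0^1(G(\theta)-\theta)\,\chi_i''((1-\theta)s)\,d\theta. \tag{7}$$

*Upper bound in (b).* Here $W=\bar a-1/2$. Take $\chi_i=0$ and $s=v=t_B$. Equations (5)–(7) give $s^+=v^+=t_B$. The iterates have constant norm $t_B$, so $r_B\le t_B$.

*Upper bound in (c).* Put

$$\eta=\frac W3\le\frac1{12},\qquad s=\frac23(1-\eta),\qquad v=s+\eta .$$

Then $\rho=s$ and $2-v-\rho=v$, so (6) gives $s^+=s$. Since $s^2>1/3$, the number $\lambda=\eta/(Ws^2)$ is at most one.

For $i=1,2,3$, take $\chi_i''((1-\theta)s)=2\lambda$ where $G(\theta)>\theta$, and $\chi_i''=0$ elsewhere. Since $\int(G-\theta)_+=W/2$, formula (7) gives $v^+-s^+=\eta$. Thus $s\mathbf e_1+v\mathbf f_1$ has period three.

It remains to reach this cycle from a smaller norm. From $\xi(\mathbf e_0+\mathbf f_0)$, formula (6) gives

$$s^+=f(\xi):=\frac{\xi^3}{4-6\xi+\xi^2}.$$

On $[0,2/3]$, the function $f$ is increasing and convex, with $f(\xi)\le\xi$, $f(2/3)=2/3$ and $f'(2/3)=10$. Choose $\xi\in[s,2/3)$ with $f(\xi)=s$. Then

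$$\frac23-\xi\ge\frac1{10}\Big(\frac23-s\Big)=\frac W{45}.$$

Define $\chi_0$ as above, with $\xi$ in place of $s$, also in $\lambda$. The starting point $\xi(\mathbf e_0+\mathbf f_0)$ has norm $\xi$ and is mapped onto the cycle. Hence $r_B\le\xi$. $\square$

**Remark 2.** For $\bar a=1/2$ and $w_0(t)=w(t)=t$, the radius of [1] solves (5) with $W$ replaced by

$$\sum_jb_j\int_0^1|\theta-a_j|\,d\theta=\frac14+\sum_jb_j\Big(a_j-\frac12\Big)^2 .$$

It is therefore at most $(7-\sqrt{33})/2=0.6277\ldots$, whereas $t_B$ is at least this number. The improvement is strict whenever $k\ge2$. The composite midpoint rule has $W=1/(4k)$. So the supremum of $r_B$ over rules with $\bar a=1/2$ is exactly $2/3$, and no rule attains it.

## 3. Convergence II: Hilbert Space

Let $B_1$ be a Hilbert space, regarded as a real space. Suppose that $(E_1)$–$(E_3)$ hold with $w_0(t)=L_0t$ and $w(t)=Lt$, where $0<L_0\le L$.

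We first normalize one step. Let $0<\delta=\|x_n-x^*\|<\mu$, and put

$$e=(x_n-x^*)/\delta,\qquad t=L\delta,\qquad\kappa=L_0/L .$$

For $\|u\|<\mu/\delta$, define $\Phi$ by $\Gamma F(x^*+\delta u)=\delta(u+t\Phi(u))$. Then $\Phi(0)=0$, $\|\Phi'(u)\|\le\kappa\|u\|$, and $\Phi'$ is $1$-Lipschitz.

Assume $\kappa t<1$. Write $y_n=x^*+\delta y$, $x_{n+1}=x^*+\delta p$ and $z_a=(1-a)e+ay$. Method (3) becomes

$$y=t[\Phi'(e)(e-y)-\Phi(e)],\qquad p=t\Big[\sum_jb_j\Phi'(z_{a_j})(e-p)-\Phi(e)\Big]. \tag{8}$$

As in Theorem 1,

$$\rho:=\|y\|\le\frac{t}{2(1-\kappa t)}. \tag{9}$$

For a unit vector $\nu$, let $g=\langle\nu,\Phi\rangle$. Its gradient is $1$-Lipschitz, and $\|\nabla g(u)\|\le\kappa\|u\|$. Define

$$X=1+2g(e),\qquad N(a)=\langle\nabla g(z_a),e\rangle+\|\nabla g(z_a)\|,\qquad\Psi=\sum_jb_jN(a_j)-g(e).$$

Since $|g(e)|\le\kappa/2$, we have $1-\kappa\le X\le1+\kappa$.

**Lemma 1.** *Suppose that $\|z_{a_j}\|<\mu/\delta$ and $\kappa t\|z_{a_j}\|<1$ for all $j$. If $\Psi\le C$ for every unit vector $\nu$, and $tC<1$, then $x_{n+1}$ is defined and $\|x_{n+1}-x^*\|\le CL\|x_n-x^*\|^2$.*

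**Proof.** The Banach lemma shows that $A_n$ is invertible. If $p\ne0$, take $\nu=p/\|p\|$ and put $q=t\sum b_j\|\nabla g(z_{a_j})\|\in[0,1)$. By (8),

$$\|p\|\le t\Psi+q(\|p\|-1).$$

This excludes $\|p\|\ge1$, and then gives $\|p\|\le tC$. $\square$

The next inequality is the interpolation inequality of [13]. We include the proof to show that only the unit ball is used.

**Lemma 2.** *If $\|u\|\le1$ and $H=\nabla g(u)$, then*

$$g(u)\ge\tfrac12\langle H,u\rangle+\tfrac14\|H\|^2-\tfrac14\|u\|^2 .$$

**Proof.** The point $\xi=(u-H)/2$ has $\|\xi\|\le\|u\|$. Taylor's estimate at $0$ and at $u$ gives

$$-\tfrac12\|\xi\|^2\le g(\xi)\le g(u)+\langle H,\xi-u\rangle+\tfrac12\|\xi-u\|^2 .$$

Expanding the squares proves the claim. $\square$

We now locate the Newton point. Put $K=\|y-e/2\|$, so that

$$\langle y,e\rangle=\rho^2+\tfrac14-K^2. \tag{10}$$

**Lemma 3.**

*(a) If $\kappa\ge1/3$ and $t(\kappa+\frac12)\le1$, then $\|y+me\|\le1-m$ for $0\le m\le3/10$.*

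*(b) If $t\le T$ and $2/3\le T<1$, then $\rho\le T\max\{K,\frac12\}$. Moreover, $\|y+me\|\le\frac{T}{2(1-T)}-m$ for $0\le m\le1/4$.*

**Proof.** We may assume $y\neq0$. Take $\nu=y/\rho$ and $\gamma=\|\nabla g(e)\|\le\kappa$. By (8) and Lemma 2,

$$\rho\le t\big[\gamma K+\tfrac14(1-\gamma^2)\big]. \tag{11}$$

By the triangle inequality, an estimate $\|y+me\|\le\Lambda-m$ for one value of $m$ implies it for all smaller values.

(a) By (10), the assertion for $m=3/10$ is equivalent to

$$32\rho^2\le12K^2+5. \tag{12}$$

From (11),

$$(\kappa+\tfrac12)\rho\le\gamma K+\tfrac14(1-\gamma^2). \tag{13}$$

Suppose $\rho>1/2$, and write $\rho=\frac12+2v^2$ with $v>0$. Since $\kappa\ge\gamma$, (13) gives $v^2\le\gamma(K-\rho)-\gamma^2/4$. Thus $v\le K-\rho\le1/2$, and

$$12K^2+5-32\rho^2\ge12(\rho+v)^2+5-32\rho^2=4v(1-2v)(3-v+10v^2)\ge0 .$$

Suppose $\rho\le1/2$. Then (12) is immediate if $K\ge\rho$ or $\rho\le3/8$. Otherwise, use $\kappa\ge\frac12(\gamma+\frac13)$ and $K<\rho$ in (13) to obtain

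$$\tfrac23\rho\le\tfrac14+\tfrac12\gamma K-\tfrac14\gamma^2\le\tfrac14(1+K^2).$$

Hence $12K^2+5\ge32\rho-7$. This is at least $32\rho^2$ for $3/8\le\rho\le1/2$.

(b) For $\gamma\le1$, the bracket in (11) is at most $\max\{K,\frac12\}$. This is the first assertion. If $K\le1/2$, then $\|y+e/4\|\le3/4$, which suffices. Otherwise $\rho\le TK$. With $c=T^2/(2(1-T^2))\ge2/5$, squaring this inequality gives

$$\|y+ce\|\le\frac{T}{2(1-T^2)}=\frac{T}{2(1-T)}-c.\qquad\square$$

The main estimate compares each node with a suitably shifted point of the segment $[0,e]$.

**Lemma 4.** *Let $a\in[0,1]$, $\beta=1-a$ and $\|z_a\|<\mu/\delta$. Suppose that $m\ge0$ satisfies $\beta m\le a$, $am\le\beta$ and $\|y+me\|\le\Lambda-m$. Then $\|z_a\|\le1+a(\Lambda-1-2m)$ and*

$$N(a)\le\beta X+2a\big[\kappa+(\beta+\kappa a)(\Lambda-1-2m)+a\beta(1+m)^2\big].$$

**Proof.** Put $\tau=1-a(1+m)\in[0,1]$ and $\zeta=a(\Lambda-m)$. Since $z_a-\tau e=a(y+me)$, we have $\|z_a-\tau e\|\le\zeta$. Hence

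$$\|z_a\|\le\tau+\zeta=1+a(\Lambda-1-2m).$$

Let $H=\nabla g(\tau e)$ and $V=\nabla g(z_a)$. Taylor's estimate gives

$$g(e)\ge g(\tau e)+(1-\tau)\langle H,e\rangle-\tfrac12(1-\tau)^2 .$$

Apply Lemma 2 at $\tau e$, and use $\frac12\|H\|^2\ge\tau\|H\|-\frac12\tau^2$. This yields

$$X\ge(2-\tau)\langle H,e\rangle+\tau\|H\|+2\tau(1-\tau).$$

Since $\|V-H\|\le\zeta$, replacing $H$ by $V$ costs at most $2\zeta$. Therefore

$$N(a)-\beta X\le\big(1-\beta(2-\tau)\big)\langle V,e\rangle+(1-\beta\tau)\|V\|+2\beta\big(\zeta-\tau(1-\tau)\big).$$

The first coefficient equals $a(a-\beta m)\ge0$, and the first two coefficients add up to $2a$. Thus

$$N(a)-\beta X\le2a\kappa(\tau+\zeta)+2\beta\big(\zeta-\tau(1-\tau)\big).$$

Finally, $\zeta-\tau(1-\tau)=a(\Lambda-1-2m)+a^2(1+m)^2$. Substitution gives the result. $\square$

The next theorem shows that, in this setting, the second substep imposes no restriction beyond the Newton radius of [4].

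**Theorem 3.** *Let $B_1$ be a Hilbert space and $\bar a\le1/2$. Suppose that $(E_1)$–$(E_3)$ hold with $w_0(t)=L_0t$, $w(t)=Lt$ and $0<L_0\le L$. If*

$$\|x_0-x^*\|<\min\Big\{\mu,\ \frac{2}{2L_0+L}\Big\},$$

*then (3) is well defined, converges to $x^*$, and satisfies*

$$\|x_{n+1}-x^*\|\le\Big(L_0+\frac L2\Big)\|x_n-x^*\|^2 .$$

**Proof.** Assume that $x_n$ lies in the stated ball, so that $t(\kappa+\frac12)<1$. By (9), $\rho<1$. Hence $\|z_a\|\le1$ and $N(a)\le2\kappa$. By Lemma 1 and induction, it suffices to prove

$$\Psi=\sum_jb_jN(a_j)+\frac{1-X}2\le\kappa+\frac12 .$$

This is immediate if $X\ge2\kappa$. Suppose $X<2\kappa$. Since $X\ge1-\kappa$, we have $\kappa>1/3$, so Lemma 3(a) applies. We claim that

$$N(a)\le\beta X+2\kappa a\qquad(0\le a\le1,\ \beta=1-a). \tag{14}$$

By Lemma 4 with $\Lambda=1$, (14) holds whenever there is an $m\in[0,3/10]$ with $\beta m\le a$, $am\le\beta$ and

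$$a\beta(1+m)^2\le2m(\beta+\kappa a). \tag{15}$$

*Case 1: $a\le\frac3{10}\beta$.* Take $m=a/\beta$. The left side of (15) equals $m$, and $\beta>1/2$, so (15) holds.

*Case 2: $\beta\le\frac3{10}a$.* Lemma 3(a) gives $\|z_a\|=a\|y+(\beta/a)e\|\le a$. Hence $N(a)\le2\kappa a$, and (14) follows from $X\ge0$.

*Case 3: all other $a$.* Take $m=3/10$. Lemma 4 gives $\|z_a\|\le1-\frac35a$. If $\kappa\big(3-\frac{6a}{5\beta}\big)\le1$, then

$$N(a)\le2\kappa(1-\tfrac35a)\le2\kappa a+\beta(1-\kappa)\le2\kappa a+\beta X .$$

Suppose instead that $\kappa\big(3-\frac{6a}{5\beta}\big)>1$. Inequality (15) reads

$$\frac{169}{60}\le\frac1a+\frac\kappa\beta .$$

If $a\le3/7$, the right side is at least $\frac1a+\frac1{3\beta}\ge\frac{35}{12}>\frac{169}{60}$. If $a>3/7$, then $a/\beta>3/4$, and so $\kappa>10/21$. The Cauchy–Schwarz inequality then gives

$$\frac1a+\frac\kappa\beta\ge(1+\sqrt\kappa)^2>1.69^2>\frac{169}{60}.$$

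This proves (14). Averaging it over the nodes, we obtain

$$\Psi\le(1-\bar a)X+2\kappa\bar a+\frac{1-X}2=\kappa+\frac12-\Big(\frac12-\bar a\Big)(2\kappa-X)\le\kappa+\frac12.\qquad\square$$

For $L_0=L$, any interior node takes the method beyond Newton's optimal ball. Put

$$\sigma=\sum_jb_ja_j^2(1-a_j).$$

**Theorem 4.** *Let $B_1$ be a Hilbert space and $\bar a\le1/2$. Suppose that $(E_1)$–$(E_3)$ hold with $w_0(t)=w(t)=Lt$ and $\mu=1/L$.*

*(a) If $\|x_0-x^*\|<(6+\sigma)/(9L)$, then (3) converges to $x^*$, and*

$$\|x_{n+1}-x^*\|\le\Big(\frac32-\frac\sigma4\Big)L\|x_n-x^*\|^2 .$$

*(b) For the midpoint rule $k=1$, $a_1=1/2$, convergence holds whenever $\|x_0-x^*\|<3/(4L)$, and*

$$\|x_{n+1}-x^*\|\le\frac98L\|x_n-x^*\|^2 .$$

*(c) We have $r_H=2/3$ if all nodes belong to $\{0,1\}$, and $r_H>2/3$ otherwise.*

**Proof.** Here $\kappa=1$ and $\mu/\delta=1/t$.

(a) Put $T=(6+\sigma)/9$ and $\Lambda=T/(2(1-T))$. Since $\sigma\le4/27$, we have $T<7/10$. Thus

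$$0\le\Lambda-1=\frac{\sigma}{6(1-T)}\le\frac59\sigma,\qquad T\Lambda<1 .$$

Let $t<T$. By (9), $t\|z_a\|\le T\Lambda<1$. By Lemma 3(b), Lemma 4 applies with $m=a\beta\le1/4$. Since $2-(1+m)^2\ge7/16$, it gives

$$N(a)\le\beta X+2a\Lambda-\tfrac78a^2\beta .$$

Using $X\le2$ and $\bar a\le1/2$, we obtain

$$\Psi\le\Big(\frac12-\bar a\Big)X+\frac12+2\bar a\Lambda-\frac78\sigma\le\frac32+\frac59\sigma-\frac78\sigma\le\frac32-\frac\sigma4 .$$

Moreover, $T(\frac32-\frac\sigma4)=1-\sigma^2/36\le1$. Lemma 1 and induction prove (a).

(b) Let $t<3/4$ and $z=(e+y)/2$. By (9), $\rho<3/2$. By Lemma 3(b), $\rho\le\frac34\max\{K,\frac12\}$.

If $K\le1/2$, then $\rho\le3/8$ and $\|z\|\le11/16$. If $K>1/2$, then $K\ge4\rho/3$, and (10) gives

$$4\|z\|^2=\tfrac32+3\rho^2-2K^2\le\tfrac32-\tfrac59\rho^2 .$$

In both cases $\|z\|<1$. Expanding $g(0)$ and $g(e)$ about $z$ gives

$$\langle\nabla g(z),e\rangle-g(e)\le\tfrac12\|z\|^2+\tfrac12\|e-z\|^2=\tfrac14(1+\rho^2).$$

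Hence $\Psi\le\frac14(1+\rho^2)+\|z\|$. In the first case this is less than one. In the second, $\|z\|\le\|z\|^2+\frac14$ gives $\Psi\le\frac78+\frac19\rho^2\le\frac98$. Since $\frac34\cdot\frac98<1$, Lemma 1 and induction apply.

(c) Part (a) gives $r_H\ge2/3$, with strict inequality if some node is interior. Suppose that all nodes are endpoints. Take $F(x)=x-x|x|/2$ on $\mathbb R$, the classical extremal example for Newton's method. From $x_0=2/3$ we get $y_0=-2/3$ and $F'(x_0)=F'(y_0)=1/3$. Thus $A_0=1/3$ and $x_1=-2/3$. Since $F$ is odd, the iteration cycles, and $r_H\le2/3$. $\square$

## 4. Examples and Numerical Calculations

**Example 1.** Table 1 evaluates Remark 2 and Theorems 2 and 4 for four rules with $\bar a=1/2$. Upper bounds are rounded up, and the other decimals are rounded down. Newton's optimal radius is $0.6666\ldots$

**Table 1.** Radii of convergence for $L_0=L=1$.

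| Rule | $W$ | Radius from [1] | $r_B$ | $r_H$ |
|---|---|---|---|---|
| Trapezoidal | $1/4$ | $0.5857$ | $[0.6277,\ 0.6612]$ | $=2/3$ |
| Midpoint | $1/4$ | $0.6277$ | $[0.6277,\ 0.6612]$ | $\ge0.75$ |
| Simpson | $5/36$ | $0.6139$ | $[0.6454,\ 0.6636]$ | $\ge0.6759$ |
| Composite midpoint, $k=4$ | $1/16$ | $0.6148$ | $[0.6572,\ 0.6653]$ | $\ge0.6762$ |

**Example 2.** On the Euclidean unit ball of $\mathbb R^3$, consider the operator of [1, Example 1],

$$F(u)=\Big(\mathrm e^{u_1}-1,\ \frac{\mathrm e-1}2u_2^2+u_2,\ u_3\Big)^T .$$

Here $x^*=0$, $L_0=\mathrm e-1$ and $L=\mathrm e$. The radius reported in [1] for the midpoint rule is $0.264229$. Theorem 3 gives $2/(3\mathrm e-2)\approx0.324947$ for every rule with $\bar a\le1/2$.

## 5. Concluding Remarks

Under a Lipschitz condition on $F'$, the geometry of the space decides whether a third-order quadrature method keeps Newton's convergence ball. In Hilbert space it always does, and the ball grows as soon as the rule has an interior node. In the worst Banach space it never does, and the loss is comparable to the Wasserstein distance $W$.

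The exact radius has been found in Banach space for rules with $G(\theta)\le\theta$, and in Hilbert space for endpoint rules with $\bar a\le1/2$. For the other rules treated here we have only bounds. We do not claim that the radius of Theorem 3 is optimal when $L_0<L$. The semilocal theorem of [1] has not been considered.
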